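\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\vc}{\mathrm{VC}}
\newcommand{\maj}{\mathrm{Maj}}
\newcommand{\nn}{\mathrm{nn}}
\newcommand{\mar}{\mathrm{mar}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Lo}[2]{\mathcal{L}^{#1}_{#2}}
\newcommand{\ind}[1]{\mathds{1}\left[#1\right]}

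\title{The Optimal Factor for Agnostic Semi-Supervised\\ Adversarially Robust PAC Learning is $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unlabeled data can reduce the number of labels needed for adversarially robust PAC learning from the VC-dimension to the $\vc_\U$-dimension, which may be arbitrarily smaller. In the agnostic setting, this saving costs a multiplicative factor in the robust loss. \citet{AHM22} placed the best possible factor between $3/2$ and $3$. We prove that it equals $3/2$. For every perturbation type and every robustly learnable class, our learner attains factor $3/2$ with $\tilde O(\vc_\U/\epsilon^2)$ labels. It attains any fixed larger factor with $\tilde O(\vc_\U/\epsilon)$ labels, which matches the realizable lower bound up to logarithms.

We also determine how improper such a learner has to be. For perturbation sets of bounded size, a majority vote of at most seven hypotheses from the class attains factor $3/2$, while no way of combining six does in general. The optimal factor for proper learners is $2$. The seven-hypothesis learner extends to learning with tolerance.
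\end{abstract}

\section{Introduction}

In ordinary classification, a mistake can only be detected by looking at a label. Adversarially robust classification is different. A hypothesis must be correct on a whole set $\U(x)$ of perturbations of $x$, so it also fails whenever it is not constant on $\U(x)$. This second kind of failure, the \emph{margin loss}, can be seen without any label.

Suppose, say, that changing a few pixels of an image changes a classifier's prediction. Then the classifier is not robustly correct on that image, whatever the image shows. A large collection of unlabeled images can therefore rule out many hypotheses before any label is requested.

\citet{AHM22} made this precise. In the realizable setting, the number of labels needed by a semi-supervised robust learner is governed by $\vc_\U(\cH)$, the largest number of perturbation sets that the class $\cH$ shatters. This dimension can be zero for classes whose supervised sample complexity is arbitrarily large. Their results for the agnostic setting leave a gap. If $\eta$ is the best robust loss in $\cH$, then $\tilde O(\vc_\U(\cH)/\epsilon^2)$ labels suffice for loss $3\eta+\epsilon$,\footnote{An early abstract of that paper announces a factor of $2$. The final version proves $3$. Our result improves on either.} and no factor below $3/2$ is possible with so few labels. To our knowledge, neither bound has been improved since.

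We close this gap by giving a learner with factor $3/2$ (Theorem~\ref{thm:main}). It works for every perturbation type and every class that is robustly learnable with supervision. Its guarantee is in fact sharper: for every $h\in\cH$,
\[
\text{robust loss of the output}\;\le\;\text{robust loss of }h\;+\;\tfrac12\cdot\text{margin loss of }h\;+\;\epsilon .
\]
For any fixed factor above $3/2$, including the earlier factor $3$, we also reduce the dependence on the accuracy from $1/\epsilon^2$ to $\tilde O(1/\epsilon)$.

Our starting point is an idea that \citet{APU25} used to simplify robust learning with tolerance. They turn the unlabeled sample into a short list of candidates, and use the labels only to select from this list. The list is short because they keep a single representative among hypotheses that agree wherever they are robust. Their learner again has factor $3$, and they do not study the best factor. We replace the representative by a small \emph{committee}, drawn from the mixture of classifiers that maximizes the product, over the unlabeled points, of the probability of being robustly correct. The committee has five members with probability $3/5$ and seven otherwise. For any competitor, the expected number of points on which the majority fails and the competitor succeeds is at most half the number of points on which the competitor fails.

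We then combine committees with the discretization of \citet{APU25}. With tolerance, or with perturbation sets of bounded size, the committee members can be taken from $\cH$ itself (Theorem~\ref{thm:proper}). In the latter case we find the optimal factor for every number of hypotheses that the learner may combine. Seven are necessary and sufficient for factor $3/2$ (Theorem~\ref{thm:seven}).

\subsection{Related work}

\citet{MHS19} showed that VC classes are robustly learnable, though not always properly, and introduced the dimension now called $\vc_\U$. Supervised robust learnability was characterized by \citet{MHS22}. Recently, \citet{M26} and \citet{HS26} proved that the supervised sample complexity is linear in $\vc(\cH)$. We use their result to bound the amount of unlabeled data. It gives no label bound in terms of $\vc_\U(\cH)$.

The value of unlabeled data for robustness was studied by \citet{CRSDL19} in a Gaussian model and by \citet{APU20} in a PAC setting. The closest works to ours are the factor-$3$ learners of \citet{AHM22} and \citet{APU25}. The first learns a partial concept \citep{AHHM21} from the labeled sample, uses it to label the unlabeled sample, and runs a supervised robust learner on the result. The second is the list-based learner described above, and it requires tolerance in the sense of \citet{APU23}. The lower bound of $3/2$ is due to \citet{AHM22}. We include a short proof that also covers tolerance. A comparable gap between the optimal proper and improper factors is known in density estimation \citep{BKM19}.

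Several of our tools are borrowed. Building a random cover by running a realizable learner on guessed labels is due to \citet{HKLM24}. To keep the cover small, we use the minimax proof of the hard-core lemma \citep{I95}, which is related to the boosting arguments of \citet{MY16} and \citet{MHS19}. The optimality condition for our mixture is the classical one for log-optimal portfolios \citep{BC80}. Uniform convergence for finite perturbation sets goes back to \citet{AKM22}.

\section{Notations and Setup}

Let $X$ be a domain, $Y=\{0,1\}$, and $\cH\subseteq Y^X$ a nonempty class. We write $P$ for a distribution over $X\times Y$, $P_X$ for its marginal, and $[n]=\{1,\dots,n\}$. The pointwise majority of an odd number of classifiers is denoted by $\maj$. We make the usual measurability assumptions throughout.

\subsection{Semi-Supervised Adversarial PAC Learning}

A \emph{perturbation type} $\U$ assigns a nonempty set $\U(x)\subseteq X$ to each $x$. We assume $x\in\U(x)$, except for the discretized types $\C$ of Section~\ref{sec:proper}. We write $\U\prec\V$ if $\U(x)\subseteq\V(x)$ for all $x$. The identity type is $\I(x)=\{x\}$, and in a metric space $\B_r(x)$ is the closed ball of radius $r$.

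\begin{definition}[Adversarial loss and margin loss]
Let $\ell^\U(g,x,y)=\ind{\exists z\in\U(x):g(z)\ne y}$. Its mean under $P$ is $\Lo{\U}{P}(g)$, and its average over a sample $S$ is $\Lo{\U}{S}(g)$. We set $\Lo{\U}{P}(\cH)=\inf_{h\in\cH}\Lo{\U}{P}(h)$. The \emph{margin set} and \emph{margin loss} of $h$ are
\[
M_\U(h)=\{x: h\text{ is not constant on }\U(x)\},\qquad \Lo{\U,\mar}{P}(h)=P_X(M_\U(h)).
\]
\end{definition}
A point of the margin set is lost under either label, so $\Lo{\U,\mar}{P}(h)\le\Lo{\U}{P}(h)$.

\begin{definition}[$\vc_\U$-dimension]
Points $x_1,\dots,x_k$ are \emph{$\U$-shattered} if for every $y\in Y^k$ some $h\in\cH$ has $\ell^\U(h,x_i,y_i)=0$ for all $i$. The supremum of such $k$ is $\vc_\U(\cH)$.
\end{definition}
If $\U\prec\V$, then $\vc_\V(\cH)\le\vc_\U(\cH)\le\vc(\cH)$.

\begin{definition}[Factor-$\alpha$ learner]
A semi-supervised learner receives independent samples $S_l\sim P^{m}$ and $S_u\sim P_X^{n}$. It may toss coins, and it outputs a classifier $\hat h:X\to Y$. It has \emph{factor $\alpha$} with parameters $(\epsilon,\delta)$ if for every $P$, with probability at least $1-\delta$,
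\[
\Lo{\U}{P}(\hat h)\le\alpha\cdot\Lo{\U}{P}(\cH)+\epsilon .
\]
For $\U=\B_r$, it has \emph{factor $\alpha$ with tolerance $\gamma$} if the same holds with $\Lo{\V}{P}(\cH)$ on the right-hand side, where $\V=\B_{(1+\gamma)r}$.
\end{definition}

\subsection{Weak learners and basic concentration}

We use supervised learning only at a constant accuracy.

\begin{definition}[Weak learner]
Let $\U\prec\V$ and $a\ge1$. A map $\A:(X\times Y)^a\to Y^X$ is a \emph{$(\U,\V)$-weak learner of size $a$} if for every $h\in\cH$ and every finitely supported distribution $Q$ on $X\setminus M_\V(h)$,
\[
\Ex_{x_0,\dots,x_a\sim Q}\;\ell^\U\Big(\A\big((x_1,h(x_1)),\dots,(x_a,h(x_a))\big),\,x_0,\,h(x_0)\Big)\le\frac13 ,
\]
where the $x_j$ are independent. The least size of a $(\U,\U)$-weak learner is $w_\U(\cH)$.
\end{definition}

A deterministic supervised robust PAC learner for the realizable case, run with $\epsilon=\delta=1/6$, is a $(\U,\U)$-weak learner. A randomized learner can be replaced by the pointwise majority over its coins, which at most doubles the expected robust loss. Hence $w_\U(\cH)$ is finite for every robustly learnable class.

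\begin{lemma}\label{lem:known}
The following hold for all $\cH$, $\U$ and $\V$, provided the dimension in question is finite.
\begin{enumerate}
\item[(a)] \citep{HLW94,AHHM21} There is an $(\I,\V)$-weak learner of size $3\max\{1,\vc_\V(\cH)\}$.
\item[(b)] \citep{M26,HS26} $w_\U(\cH)=O(\max\{1,\vc(\cH)\})$.
\end{enumerate}
\end{lemma}
Part (a) restates the following fact: on a partial concept class of VC-dimension $d$, the one-inclusion predictor has expected binary loss at most $d/(a+1)$ after $a$ realizable examples. It is applied to the restrictions of the hypotheses $h$ to $X\setminus M_\V(h)$, which form a partial class of VC-dimension $\vc_\V(\cH)$.

We also use two Chernoff bounds, derived in Appendix~\ref{app:chernoff}. Let $\hat\theta$ be the average of $n$ independent Bernoulli variables of mean $\theta$, and let $\lambda\in(0,1]$ and $\tau>0$. Each of the inequalities
\begin{equation}\label{eq:chernoff}
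\hat\theta\le(1+\lambda)\theta+\frac{\tau}{\lambda n},
\qquad\qquad
\theta\le(1+\lambda)\Big(\hat\theta+\frac{\tau}{\lambda n}\Big)
\end{equation}
holds with probability at least $1-e^{-\tau}$.

\section{Semi-Supervised Learning with the Optimal Factor}

We begin with the limit on what can be achieved. The next statement extends the lower bound of \citet{AHM22} to balls on the real line and to learners with tolerance. It is proved in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $r>0$, $\U=\B_r$ and $N\in\mathbb N$. There is a class $\cH$ over $\mathbb R$ with $\vc(\cH)=N$ and $\vc_\U(\cH)=0$ such that the following holds for all $\gamma\in[0,1)$ and $\beta\in(0,1/2]$. Every learner with factor $3/2-\beta$, tolerance $\gamma$ and parameters $(\beta/12,1/2)$ needs at least $\beta^2N/2-1$ labeled examples, however many unlabeled examples it receives.
\end{theorem}

Our matching learner builds two lists from the unlabeled sample. The list $\F$ proposes labelings of the sample, and its size depends on $\vc_\U(\cH)$. The list $\G$ contains robust classifiers, and may be far too long to search using the labels. For each labeling in $\F$ we draw a few committees from $\G$. The labeled sample only has to choose among these committees.

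\subsection{Lists from unlabeled data}

Both lists are produced by Algorithm~\ref{alg:guess}. It takes an accuracy $\rho\in(0,1/2)$ and a confidence $\delta_0\in(0,1/2)$. Let $t$ be the smallest odd integer with $t\ge18\ln(2/\rho)$, and put
\begin{equation}\label{eq:size}
N_a=\big\lceil 2(2/\rho)^{at}\ln(1/\delta_0)\big\rceil,
\qquad\text{so that}\qquad
\ln N_a=O\big(a\log^2(1/\rho)+\log(1/\delta_0)\big).
\end{equation}
This list size does not depend on the number of unlabeled points.

\begin{algorithm}[ht]
\caption{Guess-and-Boost}\label{alg:guess}
\begin{algorithmic}
\State \textbf{Input:} Points $S_u=(x_1,\dots,x_n)$, a weak learner $\A$ of size $a$, parameters $\rho,\delta_0$.
\For{$N_a$ independent rounds}
\State Draw $at$ independent pairs $(x_i,b)$, with $(i,b)$ uniform in $[n]\times Y$.
\State Split them in order into sequences $T_1,\dots,T_t$ of length $a$.
\State Append $\maj(\A(T_1),\dots,\A(T_t))$ to the list.
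\EndFor
\State \textbf{Output:} The list.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:guess}
Let $\A$ be a $(\U,\V)$-weak learner of size $a$. Fix $S_u$ and $h\in\cH$, and let $I=\{i\in[n]:x_i\notin M_\V(h)\}$. With probability at least $1-\delta_0$, the list of Algorithm~\ref{alg:guess} contains a classifier $g$ such that $\ell^\U(g,x_i,h(x_i))=1$ for at most $2\rho n$ indices $i\in I$.
\end{lemma}

\begin{proof}
We may assume $|I|>\rho n$, since otherwise every $g$ qualifies. For $J\in I^a$, let $g_J$ be the output of $\A$ on the points indexed by $J$, labeled by $h$. Let $e(J,i)=\ell^\U(g_J,x_i,h(x_i))$.

Let $\mathcal Q$ be the set of distributions on $I$ whose point masses are at most $(\rho n)^{-1}$, and let $\mathcal N$ be the set of distributions on $I^a$ whose point masses are at most $(\rho n)^{-a}$. Both sets are nonempty, convex and compact. For each $Q\in\mathcal Q$ we have $Q^a\in\mathcal N$ and $\Ex_{J\sim Q^a,\,i\sim Q}\,e(J,i)\le1/3$. By the minimax theorem, a single $\nu\in\mathcal N$ satisfies
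\[
\Ex_{J\sim\nu,\,i\sim Q}\,e(J,i)\le1/3\qquad\text{for all }Q\in\mathcal Q .
\]
It follows that $I'=\{i\in I:\Ex_{J\sim\nu}e(J,i)>1/3\}$ has fewer than $\rho n$ elements. Otherwise the uniform distribution on $I'$ would lie in $\mathcal Q$ and violate this inequality.

Draw $J_1,\dots,J_t$ independently from $\nu$. For $i\in I\setminus I'$, Hoeffding's inequality gives
\[
\Pr\Big[\sum_{j}e(J_j,i)>t/2\Big]\le e^{-t/18}\le\rho/2 .
\]
Call the tuple $(J_1,\dots,J_t)$ \emph{good} if this event occurs for at most $\rho n$ indices $i\in I\setminus I'$. By Markov's inequality, the tuple is good with probability at least $1/2$. A majority vote is correct on all of $\U(x_i)$ whenever most of its voters are. So for a good tuple, $\maj(g_{J_1},\dots,g_{J_t})$ has the required property.

Every tuple has probability at most $(\rho n)^{-at}$ under $\nu^t$, so there are at least $\frac12(\rho n)^{at}$ good tuples. One round of the algorithm has $(2n)^{at}$ equally likely outcomes. It therefore picks a good tuple, together with the labels given by $h$, with probability at least $\frac12(\rho/2)^{at}$. The probability that all $N_a$ rounds miss is at most $\delta_0$.
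\end{proof}

\subsection{Voting with a log-optimal mixture}

A labeling $f\in\F$ may agree with the best hypothesis $h$ outside its margin set, but the labels do not tell us where that margin set is. We thus need a classifier that rarely fails outside the margin set, for every possible $h$. The following mixture provides one.

\begin{definition}[Log-optimal mixture]
Let $\G$ be a nonempty set of classifiers, $\U$ a perturbation type, and $T=((x_i,y_i))_{i\in[n]}$. For a finitely supported distribution $\mu$ on $\G$, put
\[
q_i(\mu)=\Pr_{g\sim\mu}[\ell^\U(g,x_i,y_i)=0].
\]
Let $I_T$ be the set of indices $i$ on which some $g\in\G$ has loss zero. We call $\mu$ \emph{log-optimal} for $(\G,\U,T)$ if it maximizes $\prod_{i\in I_T}q_i(\mu)$.
\end{definition}
The vectors $(q_i(\mu))_i$ form a polytope, so a maximizer exists even when $\G$ is infinite. The maximum is positive, as one sees by mixing one successful classifier for each $i\in I_T$.

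A \emph{committee} is a tuple $\bg=(g_1,\dots,g_K)$ with $K$ odd. We charge it whenever most of its members fail:
\begin{equation}\label{eq:committee}
\bar\ell^{\,\U}(\bg,x,y)=\ind{\textstyle\sum_{j}\ell^\U(g_j,x,y)>K/2}\;\ge\;\ell^\U(\maj(\bg),x,y).
\end{equation}
We consider four \emph{voting rules} $\kappa\in\{1,3,5,*\}$. A numerical rule takes $K=\kappa$. The rule $*$ takes $K=5$ with probability $3/5$ and $K=7$ with probability $2/5$. A \emph{$\kappa$-committee from $\mu$} consists of $K$ independent draws from $\mu$. Define
\[
\Phi_K(p)=\Pr[\mathrm{Bin}(K,p)>K/2],\qquad
\Phi_*=\tfrac35\Phi_5+\tfrac25\Phi_7,\qquad
c_\kappa=\sup_{0<p<1}\frac{(1-p)\,\Phi_\kappa(p)}{p}.
\]
For odd $K$, the value $\Phi_K(p)$ is nonincreasing in $K$ when $p\le1/2$ and nondecreasing when $p\ge1/2$ (Condorcet's jury theorem). In particular $\Phi_\kappa(p)\le p$ for $p\le1/2$, and so $c_\kappa\le1$ for all four rules.

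\begin{lemma}\label{lem:half}
$c_*=1/2$.
\end{lemma}
\begin{proof}
With $u=2p-1$, we have
\[
\Phi_5(p)=\frac12+\frac{15u-10u^3+3u^5}{16},\qquad
\Phi_7(p)=\frac12+\frac{35u-35u^3+21u^5-5u^7}{32}.
\]
Hence $\Phi_*(p)=\frac12+u-\frac1{16}(13u^3-6u^5+u^7)$. Since $2p^2=\frac12+u+\frac12u^2$, we get
\[
2p^2-\Phi_*(p)=\frac{u^2}{16}\,\big(8+13u-6u^3+u^5\big).
\]
The polynomial in parentheses vanishes at $u=-1$, and its derivative $(1-u^2)(13-5u^2)$ is nonnegative on $[-1,1]$. Thus $\Phi_*(p)\le2p^2$, and $(1-p)\Phi_*(p)/p\le2p(1-p)\le1/2$. Equality holds at $p=1/2$.
\end{proof}

The weights $3/5$ and $2/5$ are chosen to make $\Phi_*$ tangent to $p/(2(1-p))$ at $p=1/2$. The next lemma is the central step of our analysis.

\begin{lemma}\label{lem:vote}
Let $\mu$ be log-optimal for $(\G,\U,T)$, and let $\bg$ be a $\kappa$-committee from $\mu$. Let $B\subseteq[n]$ be any set such that some $g\in\G$ has $\ell^\U(g,x_i,y_i)=0$ for all $i\notin B$. Then
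\[
\Ex\sum_{i\notin B}\bar\ell^{\,\U}(\bg,x_i,y_i)\le c_\kappa|B| .
\]
\end{lemma}
\begin{proof}
Write $q_i=q_i(\mu)$, which is positive for $i\in I_T$. Move $\mu$ along the segment towards the point mass at $g$. By optimality, the derivative of $\sum_{i\in I_T}\ln q_i$ in this direction is not positive:
\[
\sum_{i\in I_T}\frac{1-\ell^\U(g,x_i,y_i)-q_i}{q_i}\le0 .
\]
Every $i\notin B$ lies in $I_T$ and has $\ell^\U(g,x_i,y_i)=0$. Therefore $\sum_{i\notin B}1/q_i\le|I_T|\le n$. Subtracting $n-|B|$ from both sides gives
\[
\sum_{i\notin B}\frac{1-q_i}{q_i}\le|B| .
\]
The members of $\bg$ fail on $(x_i,y_i)$ independently, each with probability $1-q_i$. So for $i\notin B$ we have $\Ex\,\bar\ell^{\,\U}(\bg,x_i,y_i)=\Phi_\kappa(1-q_i)\le c_\kappa(1-q_i)/q_i$. Summing over $i\notin B$ completes the proof.
\end{proof}

\subsection{The learner}

Algorithm~\ref{alg:vote} draws committees for each proposed labeling, and then runs robust empirical risk minimization (RERM) over their majority votes.

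\begin{algorithm}[ht]
\caption{Vote-and-Select}\label{alg:vote}
\begin{algorithmic}
\State \textbf{Input:} Samples $S_l$ and $S_u=(x_1,\dots,x_n)$, a finite list $\F$ and a set $\G$ of classifiers, a perturbation type $\U$, a voting rule $\kappa$, parameters $\rho,\delta_0$.
\State Set $\cH'=\emptyset$ and $R=\lceil(2/\rho)\ln(1/\delta_0)\rceil$.
\For{$f\in\F$}
\State Let $\mu_f$ be log-optimal for $(\G,\U,T_f)$, where $T_f=((x_i,f(x_i)))_{i\in[n]}$.
\State Draw $R$ independent $\kappa$-committees from $\mu_f$, and add their majority votes to $\cH'$.
\EndFor
\State \textbf{Output:} $\hat h\in\arg\min_{g\in\cH'}\Lo{\U}{S_l}(g)$.
\end{algorithmic}
\end{algorithm}

We state the next step for two types $\U\prec\V$, so that it can be reused in Section~\ref{sec:proper}. Given a competitor $h\in\cH$, define the \emph{extra loss} of a committee by
\[
u_\bg(x)=\ind{x\notin M_\V(h)}\cdot\bar\ell^{\,\U}(\bg,x,h(x)).
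\]
This function does not involve the label of $x$. If $\ell^\V(h,x,y)=0$, then $x\notin M_\V(h)$ and $y=h(x)$. Hence \eqref{eq:committee} gives
\begin{equation}\label{eq:extra}
\Lo{\U}{P}(\maj(\bg))\le\Lo{\V}{P}(h)+\Ex_{x\sim P_X}u_\bg(x).
\end{equation}

\begin{lemma}\label{lem:emp}
Fix $S_u$, $\F$, $\G$ and $h$. Let $I=\{i:x_i\notin M_\V(h)\}$, and let $\hat\eta=1-|I|/n$ be the empirical margin loss of $h$. Suppose that
\begin{itemize}
\item some $f\in\F$ has $f(x_i)\ne h(x_i)$ for at most $2\rho n$ indices $i\in I$, and
\item some $g\in\G$ has $\ell^\U(g,x_i,h(x_i))=1$ for at most $2\rho n$ indices $i\in I$.
\end{itemize}
Then, with probability at least $1-\delta_0$, Algorithm~\ref{alg:vote} draws a committee $\bg$ with
\[
\frac1n\sum_{i=1}^nu_\bg(x_i)\le c_\kappa\hat\eta+9\rho .
\]
\end{lemma}
\begin{proof}
Let $B'\subseteq I$ collect the at most $4\rho n$ exceptional indices, and let $B=([n]\setminus I)\cup B'$. For $i\notin B$ we have $f(x_i)=h(x_i)$ and $\ell^\U(g,x_i,f(x_i))=0$. For a $\kappa$-committee $\bg$ from $\mu_f$, put $Z=\frac1n\sum_{i\notin B}u_\bg(x_i)$. Lemma~\ref{lem:vote}, applied to $T_f$, gives $\Ex Z\le z$, where $z=c_\kappa|B|/n\le1$. By Markov's inequality,
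\[
\Pr[Z>z+\rho]\le\frac{z}{z+\rho}\le\frac1{1+\rho}\le e^{-\rho/2}.
\]
So with probability at least $1-\delta_0$, one of the $R$ committees drawn for $f$ has $Z\le z+\rho\le c_\kappa\hat\eta+5\rho$. The indices in $B'$ add at most $4\rho$ to the average of $u_\bg$, and those outside $I$ add nothing.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\U$ be any perturbation type, and let $\cH$ be a class for which $d=\max\{1,\vc_\U(\cH)\}$ and $w=w_\U(\cH)$ are finite. Let $\epsilon,\delta\in(0,1/2)$ and $\beta\in[0,1]$. There is a semi-supervised learner with labeled and unlabeled sample sizes
\[
m=O\left(\frac{d\log^2(1/\epsilon)+\log(1/\delta)}{\epsilon(\epsilon+\beta)}\right),
\qquad
n=O\left(\frac{w\log^2(1/\epsilon)+\log(1/\delta)}{\epsilon(\epsilon+\beta)}\right),
\]
whose output satisfies, for every $P$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Lo{\U}{P}(\hat h)\le(1+\beta)\inf_{h\in\cH}\Big(\Lo{\U}{P}(h)+\tfrac12\Lo{\U,\mar}{P}(h)\Big)+\epsilon .
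\end{equation}
In particular, the learner has factor $\frac32(1+\beta)$, which is $3/2$ for $\beta=0$.
\end{theorem}

\begin{proof}
Set $\rho=\epsilon/40$, $\lambda=(\epsilon+\beta)/20$ and $\delta_0=\delta/7$. Let $\F$ be the list of Algorithm~\ref{alg:guess} for the $(\I,\U)$-weak learner of size $3d$ from Lemma~\ref{lem:known}(a). Let $\G$ be its list for a $(\U,\U)$-weak learner of size $w$. The learner runs Algorithm~\ref{alg:vote} on these lists with $\kappa=*$. With $s=7wt$ and $\tau=\ln(2N_w^7/\delta_0)$, we take
\[
n=\Big\lceil\frac{s+\tau}{\lambda\rho}\Big\rceil,\qquad
m=\Big\lceil\frac{\ln(N_{3d}R/\delta_0)}{\lambda\rho}\Big\rceil .
\]
By \eqref{eq:size}, these sizes are as claimed. Let $\Lambda\le3/2$ be the infimum in \eqref{eq:main}, and fix $h\in\cH$ that attains it up to $\rho$. Define $u_\bg$ and $\hat\eta$ with this $h$ and with $\V=\U$.

\paragraph{A good committee on the sample.}
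By Lemma~\ref{lem:guess}, each assumption of Lemma~\ref{lem:emp} fails with probability at most $\delta_0$. By \eqref{eq:chernoff}, the bound $\hat\eta\le(1+\lambda)\Lo{\U,\mar}{P}(h)+\rho$ fails with probability at most $\delta_0$. Lemmas~\ref{lem:half} and~\ref{lem:emp} then show that, with probability at least $1-4\delta_0$, the algorithm draws a committee $\bg^\circ$ with
\begin{equation}\label{eq:sample}
\frac1n\sum_iu_{\bg^\circ}(x_i)\le\frac{1+\lambda}{2}\,\Lo{\U,\mar}{P}(h)+10\rho .
\end{equation}

\paragraph{Generalization from the unlabeled sample.}
Condition on the indices and bits guessed in the construction of $\G$. They are independent of $S_u$. Every committee that can be drawn is specified by five or seven positions in the list $\G$, and there are at most $2N_w^7$ such tuples of positions. Fix one tuple. Its committee $\bg$ is a function of the sample points in a fixed set of at most $s$ positions. The remaining $n'\ge n-s$ points are independent of $\bg$. Applying the second bound in \eqref{eq:chernoff} to these points gives, with probability at least $1-e^{-\tau}$,
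\[
n'\,\Ex_{x\sim P_X}u_\bg(x)\le(1+\lambda)\Big(\sum_{i=1}^nu_\bg(x_i)+\frac\tau\lambda\Big).
\]
Replacing $n'$ by $n$ increases the left side by at most $s$. By the choice of $n$,
\[
\Ex_{x\sim P_X}u_\bg(x)\le(1+\lambda)\Big(\frac1n\sum_iu_\bg(x_i)+\rho\Big).
\]
By a union bound, this holds for all tuples at once with probability at least $1-\delta_0$. In particular it holds for $\bg^\circ$. Together with \eqref{eq:extra} and \eqref{eq:sample}, it shows that $g^\circ=\maj(\bg^\circ)\in\cH'$ satisfies
\begin{equation}\label{eq:good}
\Lo{\U}{P}(g^\circ)\le(1+\lambda)^2\Big(\Lo{\U}{P}(h)+\tfrac12\Lo{\U,\mar}{P}(h)+11\rho\Big)\le(1+\lambda)^2(\Lambda+12\rho).
\end{equation}

\paragraph{Selection with the labeled sample.}
The set $\cH'$ has at most $N_{3d}R$ elements, and both $\cH'$ and $g^\circ$ are independent of $S_l$. Apply the second bound in \eqref{eq:chernoff} to every member of $\cH'$, and the first to $g^\circ$. With probability at least $1-2\delta_0$,
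\[
\Lo{\U}{P}(\hat h)\le(1+\lambda)\big(\Lo{\U}{S_l}(\hat h)+\rho\big)
\le(1+\lambda)\big(\Lo{\U}{S_l}(g^\circ)+\rho\big)
\le(1+\lambda)^2\big(\Lo{\U}{P}(g^\circ)+2\rho\big).
\]
Since $\lambda\le1/10$, we have $(1+\lambda)^4\le1+5\lambda=1+(\epsilon+\beta)/4\le3/2$. Using \eqref{eq:good}, we conclude that with probability at least $1-7\delta_0=1-\delta$,
\[
\Lo{\U}{P}(\hat h)\le(1+\lambda)^4(\Lambda+14\rho)\le\Big(1+\frac\beta4\Big)\Lambda+\frac{3\epsilon}{8}+21\rho\le(1+\beta)\Lambda+\epsilon .\qedhere
\]
\end{proof}

\begin{remark}
Robust learnability implies that $w$ is finite, as noted above, and that $d$ is finite \citep{MHS19}. So Theorem~\ref{thm:main} covers every robustly learnable class, including those of infinite VC-dimension. For VC classes, Lemma~\ref{lem:known}(b) makes the unlabeled sample size linear in $\vc(\cH)$. Together with Theorem~\ref{thm:lower}, we see that the label complexity of factor-$\alpha$ learning for these classes is bounded by a function of $\vc_\U(\cH)$, $\epsilon$ and $\delta$ if and only if $\alpha\ge3/2$.
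\end{remark}

\begin{remark}\label{rem:tight}
For a small constant $\delta$, the label bound is tight up to $\log^2(1/\epsilon)$ in two regimes, for every class with $\vc_\U(\cH)\ge2$. Consider distributions on a $\U$-shattered set. There the infimum in \eqref{eq:main} equals the Bayes error, and the classical lower bounds apply. They use a fixed marginal, so unlabeled data does not affect them. They give $\Omega(d/\epsilon)$ labels for every factor \citep{EHKV89}, and $\Omega(d/\epsilon^2)$ labels for guarantee \eqref{eq:main} with $\beta=0$ \citep[Chapter~5]{AB99}. In particular, the label complexity is $\tilde\Theta(\vc_\U(\cH)/\epsilon)$ for each fixed $\alpha>3/2$.
\end{remark}

\section{Almost Proper Learning}\label{sec:proper}

The committee members in Theorem~\ref{thm:main} are themselves improper. In general this cannot be avoided for committees of size one, since proper learners can fail even in the realizable case \citep{AHM22}. We now show that for perturbation sets of bounded size, the members can come from $\cH$, and we determine how many are needed.

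Call a learner \emph{$K$-combining} if its output always has the form $z\mapsto\Psi(h_1(z),\dots,h_K(z))$. Here the hypotheses $h_j\in\cH$ and the Boolean function $\Psi$ may depend on the data. Proper learners are $1$-combining. The following lower bound is proved in Appendix~\ref{app:seven}.

\begin{theorem}\label{thm:seven}
Let $K\in\{1,3,5\}$ and $1\le\alpha<1+c_K$. There is $\epsilon>0$ with the following property. For every $v\in\mathbb N$ there are a finite domain, a type $\U$ with $|\U(x)|=2$ for all $x$, and a class with $\vc(\cH)\le v$ and $\vc_\U(\cH)=0$, for which every $(K+1)$-combining learner with factor $\alpha$ and parameters $(\epsilon,1/2)$ needs at least $v-4$ labeled examples. This holds for any number of unlabeled examples.
\end{theorem}

For the upper bound we treat finite perturbation sets and tolerance together, using the discretization of \citet{APU25}. Let $\U=\B_r$ and $\V=\B_{(1+\gamma)r}$. Let $C\subseteq X$ be an $r\gamma$-cover for which the sets $\C(x)=C\cap\V(x)$ are finite. Let $\nn_C(g)$ assign to each point the value of $g$ at a nearest point of $C$. By the triangle inequality, a nearest point of $C$ to any $z\in\U(x)$ lies in $\C(x)$. This gives their inequality
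\begin{equation}\label{eq:nn}
\Lo{\U}{P}(\nn_C(g))\le\Lo{\C}{P}(g)\qquad\text{for every classifier }g .
\end{equation}

\begin{theorem}\label{thm:proper}
Let $\C\prec\V$ be any perturbation types with $1\le|\C(x)|\le k$ for all $x$. Let $v=\max\{1,\vc(\cH)\}$ be finite, $d=\max\{1,\vc_\V(\cH)\}$, $\kappa\in\{1,3,5,*\}$ and $\epsilon,\delta\in(0,1/2)$. There is a learner with sample sizes
\[
m=O\left(\frac{d\log^2(1/\epsilon)+\log(1/\delta)}{\epsilon^2}\right),
\qquad
n=O\left(\frac{v\log(2k)+\log(1/\delta)}{\epsilon^2}\right),
\]
that outputs a majority vote $\hat h$ of $\kappa$ members of $\cH$ (at most seven if $\kappa=*$). For every $P$, with probability at least $1-\delta$,
\[
\Lo{\C}{P}(\hat h)\le\inf_{h\in\cH}\Big(\Lo{\V}{P}(h)+c_\kappa\Lo{\V,\mar}{P}(h)\Big)+\epsilon .
\]
If $\C=\V=\U$, the learner thus has factor $1+c_\kappa$. In the setting of \eqref{eq:nn}, returning $\nn_C(\hat h)$ gives factor $1+c_\kappa$ with tolerance $\gamma$.
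\end{theorem}

\begin{proof}
Set $\rho=\epsilon/14$ and $\delta_0=\delta/5$. Let $\F$ be the list of Algorithm~\ref{alg:guess} for an $(\I,\V)$-weak learner of size $3d$. Run Algorithm~\ref{alg:vote} with $\G=\cH$, perturbation type $\C$ and rule $\kappa$. Fix $h$ that attains the infimum up to $\rho$, and define $u_\bg$ for the pair $\C\prec\V$.

The second assumption of Lemma~\ref{lem:emp} holds with $g=h$, because $h$ equals $h(x)$ on $\C(x)\subseteq\V(x)$ whenever $x\notin M_\V(h)$. The first holds with probability at least $1-\delta_0$ by Lemma~\ref{lem:guess}. Hoeffding's inequality gives $\hat\eta\le\Lo{\V,\mar}{P}(h)+\rho$ with probability at least $1-\delta_0$. So with probability at least $1-3\delta_0$, some drawn committee $\bg^\circ$ has
\[
\frac1n\sum_iu_{\bg^\circ}(x_i)\le c_\kappa\Lo{\V,\mar}{P}(h)+10\rho .
\]

Now consider the class of all $u_\bg$, where $\bg$ is a committee of at most seven members of $\cH$ and $h$ stays fixed. On any $j\ge v$ points, the values of $u_\bg$ are determined by the size of $\bg$ and by the values of its members on at most $jk$ perturbations. By Sauer's lemma there are at most $4(ejk/v)^{7v}$ patterns. The class therefore has VC-dimension $O(v\log(2k))$.

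For a class of VC-dimension $D$, a sample of size $O((D+\log(1/\delta_0))/\rho^2)$ estimates all means to within $\rho$ with probability at least $1-\delta_0$ \citep[Chapter~4]{AB99}. On this event, \eqref{eq:extra} gives
\[
\Lo{\C}{P}(\maj(\bg^\circ))\le\Lo{\V}{P}(h)+c_\kappa\Lo{\V,\mar}{P}(h)+11\rho .
\]
Finally, $|\cH'|\le N_{3d}R$. By Hoeffding's inequality and a union bound, the stated number of labels estimates $\Lo{\C}{P}$ on all of $\cH'$ to within $\rho$, with probability at least $1-\delta_0$. Selection then loses at most $2\rho$, and the choice of $h$ loses another $\rho$. The total is $14\rho=\epsilon$.
\end{proof}

\begin{remark}
For perturbation sets of bounded size, Theorems~\ref{thm:lower}, \ref{thm:seven} and~\ref{thm:proper} determine the best factor attainable with a number of labels that depends only on $\vc_\U(\cH)$, $\epsilon$ and $\delta$. (Appendix~\ref{app:lower} notes that Theorem~\ref{thm:lower} needs only perturbation sets of size three.)
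\[
\begin{array}{l|cccc}
\text{hypotheses combined} & 1\text{ or }2 & 3\text{ or }4 & 5\text{ or }6 & 7\text{ or more, or unrestricted}\\\hline
\text{optimal factor} & 2 & 1+c_3\approx1.5282 & 1+c_5\approx1.5011 & 3/2
\end{array}
\]
Here $c_1=1$, $c_3=\max_{p\in[0,1]}p(1-p)(3-2p)=(10+7\sqrt7)/54$, and
\[
c_5=\max_{p\in[0,1]}\big(10p^2-25p^3+21p^4-6p^5\big).
\]
The last polynomial has value $1/2$ and derivative $-1/8$ at $p=1/2$, so $c_5>1/2$.
\end{remark}

\begin{remark}
With tolerance, Theorem~\ref{thm:proper} halves the factor $3$ of \citet{APU25}, using the same order of unlabeled data. Their label bound involves $\vc_\C(\cH)$ and the logarithm of the unlabeled sample size. Ours involves only $\vc_\V(\cH)\le\vc_\C(\cH)$.
\end{remark}

\section{Discussion}

A robust learner with few labels cannot locate the margin set of the best hypothesis. Our results give the exact worst-case price of this ignorance, namely half the mass of that set. A learner that commits to one hypothesis can be forced to pay the full mass, and a vote of seven removes the difference.

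Several questions remain. Our learners are randomized and build exponentially long lists, so the results concern sample complexity only. It would be useful to attain factor $3/2$ with few calls to an RERM oracle. At factor exactly $3/2$, Remark~\ref{rem:tight} shows that the rate $1/\epsilon^2$ is needed for guarantee \eqref{eq:main}, but we do not know whether it is needed for the weaker guarantee $\frac32\Lo{\U}{P}(\cH)+\epsilon$. Finally, tolerance $\gamma<1$ does not lower the optimal factor, and we have not determined the factor for $\gamma\ge1$ when the number of labels may depend only on $\vc_\V(\cH)$.

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2021)]{AHHM21}
N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.

\bibitem[Anthony and Bartlett(1999)]{AB99}
M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

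\bibitem[Ashtiani et~al.(2020)]{APU20}
H.~Ashtiani, V.~Pathak, and R.~Urner. Black-box certification and learning under adversarial perturbations. In \emph{ICML}, 2020.

\bibitem[Ashtiani et~al.(2023)]{APU23}
H.~Ashtiani, V.~Pathak, and R.~Urner. Adversarially robust learning with tolerance. In \emph{ALT}, 2023.

\bibitem[Ashtiani et~al.(2025)]{APU25}
H.~Ashtiani, V.~Pathak, and R.~Urner. Simplifying adversarially robust PAC learning with tolerance. In \emph{COLT}, 2025. arXiv:2502.07232.

\bibitem[Attias et~al.(2022a)]{AHM22}
I.~Attias, S.~Hanneke, and Y.~Mansour. A characterization of semi-supervised adversarially robust PAC learnability. In \emph{NeurIPS}, 2022. arXiv:2202.05420.

\bibitem[Attias et~al.(2022b)]{AKM22}
I.~Attias, A.~Kontorovich, and Y.~Mansour. Improved generalization bounds for adversarially robust learning. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Bell and Cover(1980)]{BC80}
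R.~M. Bell and T.~M. Cover. Competitive optimality of logarithmic investment. \emph{Mathematics of Operations Research}, 5(2), 1980.

\bibitem[Bousquet et~al.(2019)]{BKM19}
O.~Bousquet, D.~Kane, and S.~Moran. The optimal approximation factor in density estimation. In \emph{COLT}, 2019.

\bibitem[Carmon et~al.(2019)]{CRSDL19}
Y.~Carmon, A.~Raghunathan, L.~Schmidt, J.~C. Duchi, and P.~Liang. Unlabeled data improves adversarial robustness. In \emph{NeurIPS}, 2019.

\bibitem[Ehrenfeucht et~al.(1989)]{EHKV89}
A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82(3), 1989.

\bibitem[Hanneke and Shaeiri(2026)]{HS26}
S.~Hanneke and A.~Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem[Haussler et~al.(1994)]{HLW94}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115(2), 1994.

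\bibitem[Hopkins et~al.(2024)]{HKLM24}
M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. \emph{TheoretiCS}, 3, 2024. arXiv:2111.04746.

\bibitem[Impagliazzo(1995)]{I95}
R.~Impagliazzo. Hard-core distributions for somewhat hard problems. In \emph{FOCS}, 1995.

\bibitem[Montasser(2026)]{M26}
O.~Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

\bibitem[Montasser et~al.(2019)]{MHS19}
O.~Montasser, S.~Hanneke, and N.~Srebro. VC classes are adversarially robustly learnable, but only improperly. In \emph{COLT}, 2019.

\bibitem[Montasser et~al.(2022)]{MHS22}
O.~Montasser, S.~Hanneke, and N.~Srebro. Adversarially robust learning: A generic minimax optimal learner and characterization. In \emph{NeurIPS}, 2022.

\bibitem[Moran and Yehudayoff(2016)]{MY16}
S.~Moran and A.~Yehudayoff. Sample compression schemes for VC classes. \emph{Journal of the ACM}, 63(3), 2016.

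\end{thebibliography}

\appendix

\section{Basic concentration bounds}\label{app:chernoff}

For every real $\xi$ we have $\Ex\,e^{\xi n\hat\theta}=(1+\theta(e^\xi-1))^n\le\exp(n\theta(e^\xi-1))$. By Markov's inequality, with probability at least $1-e^{-\tau}$,
\[
\xi\hat\theta\le\theta(e^\xi-1)+\tau/n .
\]
Taking $\xi=\lambda$ and using $e^\lambda-1\le\lambda(1+\lambda)$ for $\lambda\le1$ gives the first bound in \eqref{eq:chernoff}. Taking $\xi=-\lambda$ and using $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ gives the second.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
By scaling, assume $r=1$. For $j\in[N]$, call $[20j-7,20j+13)$ the $j$th block. We refer to the point $20j+o$ of this block by its \emph{offset} $o$. For $\sigma\in\{0,1\}^N$, let $h_\sigma$ be zero outside the blocks, and on block $j$ let
\[
h_\sigma(20j+o)=\ind{o\ge4-2\sigma_j}.
\]
The class $\cH=\{h_\sigma\}$ has $2^N$ members and shatters the points with offset $3$, so $\vc(\cH)=N$. Its members disagree only at offsets in $[2,4)$. No closed ball of radius $1$ fits in this region, so $\vc_\U(\cH)=0$.

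In each block $j$, the distribution $P_\sigma$ is supported on four labeled points:
\[
\begin{array}{l|cccc}
\text{offset}&0&2&4&6\\\hline
\text{label}&0&\sigma_j&\sigma_j&1\\
\text{weight}&2&1&1&2
\end{array}
\]
The probability of a point is its weight divided by $6N$. The threshold of $h_\sigma$ lies on one of the two points of weight $1$. Since $1+\gamma<2$, the hypothesis $h_\sigma$ is correct on the $\V$-balls of the other three points. Hence $\Lo{\V}{P_\sigma}(\cH)\le1/6$.

Let $g$ be any classifier, and put $\sigma'_j=g(20j+3)$. We claim that under $\ell^\U$, the classifier $g$ loses weight at least $1+\ind{\sigma'_j\ne\sigma_j}$ in block $j$. If $g$ is $1$ at offset $1$ or $0$ at offset $5$, it loses a point of weight $2$. Otherwise there are two cases.
\begin{itemize}
\item If $\sigma_j=1$, then $g$ loses the point at offset $2$. It also loses the point at offset $4$ if $\sigma'_j=0$.
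\item If $\sigma_j=0$, then $g$ loses the point at offset $4$. It also loses the point at offset $2$ if $\sigma'_j=1$.
\end{itemize}
This proves the claim. So $\Lo{\U}{P_\sigma}(g)\ge(1+\Delta)/6$, where $\Delta$ is the fraction of $j$ with $\sigma'_j\ne\sigma_j$. A successful output has loss at most $(3/2-\beta)/6+\beta/12$, and therefore $\Delta\le1/2-\beta/2$.

Choose $\sigma$ uniformly at random. The marginal of $P_\sigma$ does not depend on $\sigma$. So $\sigma$ remains uniform after conditioning on the learner's coins, the unlabeled sample and the domain points of the labeled sample. Under this conditioning, the output is one of at most $2^m$ fixed classifiers, one for each sequence of labels. By Hoeffding's inequality, each of them has $\Delta\le1/2-\beta/2$ with probability at most $e^{-\beta^2N/2}$. Success with probability at least $1/2$ thus requires $2^me^{-\beta^2N/2}\ge1/2$, which implies $m\ge\beta^2N/2-1$.
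\end{proof}

For $\gamma=0$ the proof is unchanged if the domain is restricted to the integers, where every perturbation set has three elements.

\section{Proof of Theorem~\ref{thm:seven}}\label{app:seven}

We index each point by the set of hypotheses that are not robust on it, a device also used in the lower bounds of \citet{MHS19} and \citet{M26}.

\begin{proof}
For $p\ge1/2$ we have $\Phi_K(p)\le\Phi_*(p)$. By Lemma~\ref{lem:half}, the ratio $(1-p)\Phi_K(p)/p$ is then at most $1/2$, which is its value at $p=1/2$. So the supremum defining $c_K$ can be restricted to $p\le1/2$. Fix $p\in(0,1/2]$ such that
\[
\alpha'=1+\frac{(1-p)\Phi_K(p)}{p}>\alpha ,
\]
and set $\epsilon=(\alpha'-\alpha)p/8$. Note that $\alpha'\le2$.

Let $N=2^v$ and $X=\{0,1\}\times\{0,1\}^N\times\{0,1\}$. Define
\[
\U(\sigma,b,e)=\{(\sigma,b,0),(\sigma,b,1)\},\qquad
h_j(\sigma,b,0)=\sigma,\qquad h_j(\sigma,b,1)=\sigma\oplus b_j .
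\]
The class $\cH=\{h_1,\dots,h_N\}$ has $\vc(\cH)\le v$. A hypothesis that is constant on $\U(\sigma,b,e)$ equals $\sigma$ there, so $\vc_\U(\cH)=0$.

For $J\in[N]$, define $P_J$ as follows. Draw $\sigma$ uniformly. Independently, with probability $3/4$ set $b=0$ (the \emph{clean} case). Otherwise draw the bits of $b$ independently with mean $p$ (the \emph{noisy} case). Return the point $(\sigma,b,0)$ with label $\sigma\oplus b_J$. The hypothesis $h_J$ has robust loss $1$ exactly when $b_J=1$, so $\Lo{\U}{P_J}(\cH)\le p/4$.

Consider $g=\Psi(h_{j_1},\dots,h_{j_k})$ with $k\le K+1$. By merging repeated arguments, we may take the indices to be distinct. We claim that
\begin{equation}\label{eq:claim}
J\notin\{j_1,\dots,j_k\}\quad\Longrightarrow\quad\Lo{\U}{P_J}(g)\ge\alpha'p/4 .
\end{equation}
If $\Psi(\sigma,\dots,\sigma)\ne\sigma$ for some $\sigma$, then the clean case alone gives loss at least $3/8\ge\alpha'p/4$. Otherwise $g(\sigma,b,0)=\sigma$ always, and we consider the noisy case.
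\begin{itemize}
\item If $b_J=1$, which has probability $p$, then $g$ misclassifies the unperturbed point.
\item If $b_J=0$, then the label is $\sigma$. The value $g(\sigma,b,1)$ is a guess of the uniform bit $\sigma$ from at most $K+1$ copies, each flipped independently with probability $p\le1/2$. The Bayes-optimal guess from $K+1$ copies is their majority, with ties broken at random. This is the same as discarding a random copy and taking the majority of the other $K$. So $g$ errs with probability at least $\Phi_K(p)$.
\end{itemize}
In total, $\Lo{\U}{P_J}(g)\ge\frac14\big(p+(1-p)\Phi_K(p)\big)=\alpha'p/4$, which proves \eqref{eq:claim}.

Since $\alpha'p/4>\alpha p/4+\epsilon$, a successful output must use the index $J$. Choose $J$ uniformly at random. The marginal of $P_J$ does not depend on $J$. As in Appendix~\ref{app:lower}, condition on the coins and on all sampled domain points. There are then at most $2^m$ possible outputs. Fixing one representation for each, they use at most $6\cdot2^m$ indices altogether. Success with probability at least $1/2$ therefore requires $6\cdot2^m/2^v\ge1/2$, and so $m\ge v-4$.
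\end{proof}

\end{document}
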